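# Noncommutative Obstructions to Improving Matrix Hoeffding and Bernstein Bounds for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Song'26 [Son26] proved matrix Hoeffding and Bernstein bounds for Markov chains with $L^2$ contraction $\lambda$, and showed with a scalar example that their variance factor is sharp. We ask whether the matrix bounds improve on chains whose scalar observables concentrate better, and show that they need not.

For fixed $\lambda,\epsilon\in(0,1)$ and large $d$, we construct a finite chain on which all bounded scalar sums have Poisson tails, for deviations up to $\exp(d^{\Omega(1)})$ times the variance proxy. On this chain, consider centered $d\times d$ observables of norm at most one and variance proxy $d^{-\Omega(1)}$. With high probability, any given diagonal sum has largest eigenvalue $O(1)$, while one noncommutative sum reaches $(1-\epsilon)\log d/\log(1/\lambda)$. This matches Song's bound, including the leading constant.

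For $\lambda\ge0.99$, we also obtain a chain on which the Hoeffding variance factor can be lowered by 10% for scalars, but not by 1% for matrices. These chains need not be reversible. On undirected graphs, the logarithmic separation holds with $\log(2/\lambda)$ in place of $\log(1/\lambda)$.

## 1 Introduction

For independent summands, the classical tail bounds extend to matrices at the price of a factor $d$ [AW02, Tro12]. This includes Bennett's inequality [Ben62], whose Poisson tail is much smaller than the Bernstein tail at large deviations.

For Markov chains, scalar spectral bounds go back to Gillman [Gil98], with sharp Hoeffding constants in [LP04, FJS21]. Garg, Lee, Song, and Srivastava proved a matrix version for expander walks [GLSS18], and Neeman, Shi, and Ward treated general chains [NSW24]. Song [Son26] then obtained the following estimates; see also Kachaiev [Kac26].

Let $s_1,\dots,s_m$ be a stationary trajectory of a chain with $L^2$ contraction at most $\lambda$. Let $S_F:=\sum_jF_j(s_j)$, where the $F_j$ are centered $d\times d$ Hermitian observables. Define
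$$\alpha(\lambda):=\frac{1+\lambda}{1-\lambda},\qquad h_\lambda(\theta):=e^\theta-\theta-1+\frac{\lambda(e^\theta-1)^2}{1-\lambda e^\theta}.$$
If the spectrum of $F_j$ always lies in a fixed interval of length $L_j$, then [Son26, Theorem 4.1] gives, for $t\ge0$,
$$\Pr[\lambda_{\max}(S_F)\ge t]\le d\exp\Big(-\frac{2t^2}{\alpha(\lambda)\sum_jL_j^2}\Big).\tag{1}$$
If $\|F_j\|\le1$ and $\sum_j\|\mathbb E[F_j^2]\|\le\sigma^2$, then [Son26, Eq. (9)] gives
$$\mathbb E[\operatorname{tr}e^{\theta S_F}]\le d\exp(\sigma^2h_\lambda(\theta)),\qquad0<\theta<\log(1/\lambda).\tag{2}$$

The obstruction in [Son26] is a scalar observable of a two-state chain. The pole of $h_\lambda$ also has a scalar explanation: a chain may stay in a rare set for $t$ steps with probability $\lambda^t$. One might therefore expect better matrix bounds on chains that exclude such scalar behavior, for instance small-set expanders. We construct chains on which this expectation fails.

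### 1.1 Our Results

A *graph* is a finite regular multigraph, with loops allowed, and is directed unless stated otherwise. Walks start from the uniform distribution. Asymptotic notation refers to $d\to\infty$ with $\lambda_0$ and $\lambda$ fixed. Let $H(x):=(1+x)\log(1+x)-x$.

**Theorem 1.1** (Bernstein separation). *Fix $0<\lambda_0<\lambda<1$. There is $c>0$ such that, for every large $d$, some graph with $L^2$ contraction at most $\lambda$ has the following properties.*

*(a) Let $m\ge1$, and let $g_1,\dots,g_m$ be centered real functions with $|g_j|\le1$ and $\sum_j\mathbb E[g_j^2]\le\sigma^2$, where $\sigma>0$. Then, for $0\le t\le\sigma^2\exp(d^c)$,*
$$\Pr\Big[\sum_jg_j(s_j)\ge t\Big]\le\exp\Big(-\frac{\sigma^2}{\alpha(\lambda)}H\Big(\frac t{\sigma^2}\Big)\Big).\tag{3}$$

*(b) Let $n:=\lceil\log d/\log(1/\lambda_0)\rceil+1$. There is a centered real symmetric $d\times d$ observable $F$, with spectrum in a fixed interval of length one, such that $\sigma_F^2:=n\|\mathbb E[F^2]\|\le d^{-c}$ and*
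$$\Pr\Big[\lambda_{\max}\Big(\sum_{j=1}^nF(s_j)\Big)\ge\frac{\log d}{\log(1/\lambda_0)}\Big]=1-o(1).$$

Eq. (3) is Bennett's inequality with its exponent divided by $\alpha(\lambda)$. Consider diagonal observables with the same norm and variance bounds as in (b). Since $H(x)\ge x\log(x/e)$, a union bound gives $\lambda_{\max}\le\max\{e,2\alpha(\lambda)/c\}$ with probability at least $1-1/d$. Independent samples of $F$ obey the same bound, by the matrix Bennett inequality [Tro12]. Thus the logarithm in (b) requires both dependence and noncommutativity. Part (b) also rules out a matrix form of Eq. (3) on these graphs with any polynomial prefactor and any constant in place of $\alpha(\lambda)$.

The separation is as large as possible. For $\sigma^2\le1$, Eq. (2) gives $\lambda_{\max}(S_F)\le(1+o(1))\log d/\log(1/\lambda)$ with high probability, and $\lambda_0$ may be arbitrarily close to $\lambda$. In fact, the example approaches Eq. (2) at every tilting parameter.

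**Theorem 1.2** (Trace-MGF obstruction). *The examples in Theorem 1.1 can be chosen so that, for each fixed $0<\theta<\log(1/\lambda)$ and all large $d$,*
$$\mathbb E[\operatorname{tr}e^{\theta S_F}]\ge d\exp(\sigma_F^2h_{\lambda_0}(\theta)).$$

The construction also separates the scalar and matrix Hoeffding constants of a single chain. Here there is no restriction on $t$.

**Theorem 1.3** (Hoeffding separation). *For every $\lambda\in[0.99,1)$, there is a graph with $L^2$ contraction at most $\lambda$ on which:*

*(a) all scalar observables satisfy Eq. (1) with $0.9\alpha(\lambda)$ in place of $\alpha(\lambda)$, for all $m$ and $t$;*

*(b) some matrix observable violates Eq. (1) with $0.99\alpha(\lambda)$ in place of $\alpha(\lambda)$.*

**Theorem 1.4** (Undirected graphs). *Fix $0<\lambda_0<\lambda<1$. There is $c>0$ such that, for every large $d$, some undirected graph with $L^2$ contraction at most $\lambda$ satisfies Theorem 1.1(a) and has the following property. There are a centered real symmetric $d\times d$ observable $F$ and a walk length $m$ with $\|F\|\le1$, $m\|\mathbb E[F^2]\|\le d^{-c}$, and*
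$$\Pr[\lambda_{\max}(S_F)\ge\log d/\log(2/\lambda_0)]=1-o(1).$$

A state of our chain consists of arrays of Gaussian vectors in $\mathbb R^d$. Each step rotates the rows, deletes some rows, appends fresh columns, and rotates the columns. Row and column operations commute, so the spans of $n$ consecutive states always share a nonzero vector. The rotations prevent scalar functions from exploiting this vector.

**Remark 1.5** (Comparison with earlier work). The sharpness examples in [LP04] and [Son26, Propositions 4.4 and 5.4] are scalar, so they cannot distinguish scalar from matrix concentration. The closest separation we know is that of Gavinsky, Kempe, Kerenidis, Raz, and de Wolf [GKK+08], who showed that extractors can fail against quantum side information. Cheng and Wu [CW26] relate quantum-proof extractors to matrix samplers. That separation does not concern Markov chains with a spectral gap, where Eqs. (1) and (2) limit how large a separation can be.

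Random subspaces were used to separate quantum from classical communication in [KR11], and hypercontractivity on orthogonal groups is studied in [EKLM24]. Our hypercontractive estimate uses the globalness idea of [KLLM24] and the tensorization scheme of [KLM23].

We do not control the size or degree of our graphs. We also leave open whether the restriction on $t$ in Theorem 1.1(a), or the factor 2 in Theorem 1.4, can be removed.

**Roadmap.** Section 2 collects the tools. Section 3 constructs a chain on a Gaussian state space. Sections 4 and 5 prove its Bernstein and Hoeffding properties. Section 6 passes to finite graphs and proves the four theorems.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $|\cdot|$ for the norm of a vector. For a kernel $P$ with stationary measure $\mu$, let $\Pi f:=\mathbb E_\mu[f]$. The $L^2$ contraction of $P$ is $\|P-\Pi\|_{L^2(\mu)\to L^2(\mu)}$.

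**Definition 2.1** (Control). *Let $\mathcal E(f)\ge(\mathbb Ef)^2$ be a functional that depends only on the law of $f$. We say that $\mathcal E$ controls $P$ if $\langle f,Pg\rangle^2\le\mathcal E(f)\mathcal E(g)$ for all real $f,g\in L^2(\mu)$.*

For example, control by $\mathcal E_0(f):=(\mathbb Ef)^2+\lambda\operatorname{Var}f$ implies contraction at most $\lambda$. The next lemma is a variant of the operator-product argument in [LP04, FJS21, Kac26].

**Lemma 2.2** (Control-to-MGF conversion). *Suppose that $\mathcal E$ controls $P$. Let $w_j$ be positive functions, bounded above and away from zero, such that $\mathcal E(f)\le\kappa_j\mathbb E[f^2/w_j]$ for all $f$. Then $\mathbb E[\prod_{j=1}^mw_j(s_j)]\le\prod_{j=1}^m\kappa_j$.*

*Proof.* The hypotheses show that $T_j:=\sqrt{w_j}\,P\sqrt{w_{j+1}}$ has norm at most $\sqrt{\kappa_j\kappa_{j+1}}$. Taking $f=w_j$ gives $\mathbb E[w_j]\le\kappa_j$. The expectation equals $\langle\sqrt{w_1},T_1\cdots T_{m-1}\sqrt{w_m}\rangle$, so Cauchy–Schwarz finishes the proof. □

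We use the following standard facts about a standard Gaussian vector in a Euclidean space $V$. The $k$th *chaos* is the span of the Hermite monomials of total degree $k$, and $f_k$ denotes the projection of $f$ onto it.

**Lemma 2.3** (Gaussian tools, [Nel73, Jan97, DS01]).

1. *The $k$th chaos is isometric to the symmetric tensors in $V^{\otimes k}$, compatibly with orthogonal maps. If $R$ projects onto a set of coordinates, the part of degree exactly $l$ in those coordinates is obtained by applying $\sum_{T\subseteq[k],|T|=l}R^{\otimes T}\otimes(I-R)^{\otimes T^c}$.*
2. *For $s\in[0,1]$, the Ornstein–Uhlenbeck operator $U_sf:=\sum_ks^{k/4}f_k$ contracts every $L^q$. For $q\ge2$, we have $\|f_k\|_q\le(q-1)^{k/2}\|f_k\|_2$. Both statements hold for Hilbert-valued functions.*
3. *If $r=o(d)$, then with probability $1-o(1)$ all singular values of a $d\times r$ standard Gaussian matrix are $(1+o(1))\sqrt d$.*

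## 3 Shared construction

Section 3.1 defines the chain and its matrix observable. Section 3.2 finds the common vector. Section 3.3 reduces scalar estimates to a question about orthogonally invariant functions.

### 3.1 The chain

Fix $\lambda_0<\rho<\nu<\lambda$ with $\rho$ rational. Set $\chi:=1$, except in the proof of Theorem 1.4, where $\chi:=2$. Define $\zeta>0$ and $n$ by
$$\log(\chi/\rho)=(1-6\zeta)\log(\chi/\lambda_0),\qquad n:=\lceil\log d/\log(\chi/\lambda_0)\rceil+1.$$
Let $N$ be the least integer such that $N\ge d^\zeta$ and $\rho N$ is an integer. Put $a_n:=N$, $a_j:=\lceil a_{j+1}/\rho\rceil$ for $j<n$, and
$$A_j:=Na_j,\qquad B_j:=A_{n+1-j},\qquad r:=\sum_{j=1}^nA_jB_j,\qquad\delta:=r/d.$$
Then $A_{j+1}\le\rho A_j$ and $B_j\le\rho B_{j+1}$. Summing the rounding errors gives $N\le a_j\rho^{n-j}\le N+1/(1-\rho)$. Hence, uniformly in $j$,
$$A_j=(1+o(1))N^2\rho^{j-n},\qquad r=(1+o(1))nN^4\rho^{1-n}.\tag{4}$$
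Since $(\chi/\rho)^n=O(d^{1-6\zeta})$, for large $d$ we have
$$n^2\chi^n\delta=O(n^3d^{-2\zeta})\le d^{-\zeta}.\tag{5}$$

**Definition 3.1** (Array chain). *A state consists of $n$ layers, where layer $j$ is an $A_j\times B_j$ array of vectors in $\mathbb R^d$. Under $\mu$, all entries are independent standard Gaussian vectors. A transition of $P$ draws independent Haar matrices $W,W'\in O(N)$ and performs three steps.*

1. *Multiply each layer $j$ on the left by $W\otimes I_{A_j/N}$.*
2. *For $j<n$, form the new layer $j+1$ from the first $A_{j+1}$ rows of layer $j$ by appending $B_{j+1}-B_j$ fresh Gaussian columns. Draw a fresh layer $1$.*
3. *Multiply each new layer $j$ on the right by $W'\otimes I_{B_j/N}$.*

Each step preserves $\mu$. Let $Q(x)$ be the orthogonal projection onto the span of all $r$ entries of $x$. Its rank is $r$ almost surely, so rotation invariance gives $\mathbb E[Q]=\delta I$. Our observable is $F:=Q-\delta I$, which satisfies
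$$\mathbb E[F]=0,\qquad-\delta I\preceq F\preceq(1-\delta)I,\qquad\mathbb E[F^2]\preceq\delta I.\tag{6}$$

### 3.2 The common vector

Let $P_0$ be the kernel that performs only Step 2.

**Lemma 3.2** (Removing the rotations). *The sequence $Q(s_1),\dots,Q(s_n)$ has the same law under $P$ and $P_0$. In particular, $\lambda_{\max}(\sum_{t=1}^nQ(s_t))=n$ almost surely.*

*Proof.* Condition on all the Haar matrices. Follow one array through the layers $j_0,\dots,j_1$ that it occupies during the walk. It evolves by
$$Y_{j+1}=[\,C_jO_jY_j\mid G_j\,]V_j,$$
where $O_j,V_j$ are orthogonal, $C_j$ keeps the first $A_{j+1}$ rows, and $G_j$ is fresh. Define
$$\widehat O_{j_1}:=I,\quad\widehat O_j:=(\widehat O_{j+1}\oplus I)O_j,\qquad\widehat V_{j_0}:=I,\quad\widehat V_{j+1}:=V_j^\top(\widehat V_j\oplus I).$$
The entries of $\widehat Y_j:=\widehat O_jY_j\widehat V_j$ span the same space as those of $Y_j$, and
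$$\widehat Y_{j+1}=[\,C_j\widehat Y_j\mid\widehat O_{j+1}G_j\,].$$
The arrays $\widehat Y_{j_0}$ and $\widehat O_{j+1}G_j$, over all the arrays followed, are independent standard Gaussians. Thus the rotated states form a stationary trajectory of $P_0$.

Under $P_0$, the $(1,1)$ entry of layer $1$ of $s_1$ appears in all $n$ states. Every $Q(s_t)$ fixes this vector. □

### 3.3 Invariant functions

Let $X_1,\dots,X_N$ be independent standard Gaussian vectors in $\mathbb R^D$, where $D$ is arbitrary. The group $O(N)$ acts by $X_i\mapsto\sum_kW_{ik}X_k$. Write $\bar f$ for the average of $f$ over this action, and define
$$\mathcal Af:=\mathbb E[\bar f\mid X_1,\dots,X_{\rho N}].$$

**Lemma 3.3** (One-step reduction). *If $\|\mathcal Af\|_2^2\le\mathcal E(f)$ for all $D$ and $f$, then $\mathcal E$ controls $P$.*

*Proof.* Let $X$ and $X'$ be the states after Steps 1 and 2 of a stationary transition. Then $(X,X')$, $W$, and $W'$ are independent. Hence $\langle f,Pg\rangle=\mathbb E[\bar f(X)\bar g(X')]$, where $f$ is averaged over row rotations and $g$ over column rotations. Given the entries $Y$ copied in Step 2, the states $X$ and $X'$ are independent. Therefore
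$$|\langle f,Pg\rangle|\le\|\mathbb E[\bar f(X)\mid Y]\|_2\,\|\mathbb E[\bar g(X')\mid Y]\|_2.$$
Divide the rows of each layer into $N$ equal consecutive groups, and let $X_i$ collect the $i$th groups of all layers. Since $A_{j+1}\le\rho A_j$, the variables $X_1,\dots,X_{\rho N}$ determine $Y$. The first factor is thus at most $\|\mathcal Af\|_2$. The same argument for columns, using $B_j\le\rho B_{j+1}$, bounds the second factor. □

An invariant function is even in each $X_i$, so its Hermite monomials have even degree in each $X_i$. Invariance also spreads this degree over many indices. Define
$$\gamma_j(s):=\prod_{i=0}^{j-1}\frac{s+2i}{N+2i}.$$

**Lemma 3.4** (Degree estimate). *Let $f$ be an invariant element of the chaos of degree $2k$, and let $J\subseteq[N]$. The part of $f$ of degree exactly $2j$ in $X_J$ has squared norm at most $\binom{2k}{2j}\gamma_j(|J|)\|f\|_2^2$.*

*Proof.* Use Lemma 2.3(1) with $V=\mathbb R^N\otimes\mathbb R^D$, and bound each complementary projection by $I$. By invariance, we may replace the coordinate projection in $\mathbb R^N$ by a uniformly random projection $R$ of rank $|J|$. The squared norm is then at most $\binom{2k}{2j}\|M\|\,\|f\|_2^2$, where $M:=\mathbb E[R^{\otimes2j}]$.

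For a unit vector $e$, the variable $|Re|^2$ has a beta distribution with $j$th moment $\gamma_j(|J|)$. For independent copies $R_1,\dots,R_t$,
$$\|M\|^t=\|M^t\|\le\mathbb E\|R_t\cdots R_1\|^{2j}\le N^{j-1}\sum_{i=1}^N\mathbb E|R_t\cdots R_1e_i|^{2j}=N^j\gamma_j(|J|)^t.$$
The first step uses symmetry of $M$, and the second uses independence. The third uses the Frobenius norm and convexity. The last follows by conditioning on one projection at a time. Take $t$th roots and let $t\to\infty$. □

Conditional expectation on coordinates preserves each chaos. The case $j=k$ therefore gives
$$\|\mathcal Af\|_2^2\le\sum_{k\ge0}\gamma_k(\rho N)\|\bar f_{2k}\|_2^2.\tag{7}$$
Since $\gamma_k(\rho N)\le\rho$ for $k\ge1$, the functional $\mathcal E_0$ controls $P$.

## 4 Bernstein separation

Section 4.1 derives the scalar Bennett bound from a hypercontractive estimate. Section 4.2 proves that estimate. Section 4.3 bounds the trace MGF from below. Throughout, set $\tau:=1/(8\alpha(\nu))$, $\eta:=\exp(-N^\tau)$, and
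$$\mathcal E_1(f):=\eta\|f\|_2^2+(1-\eta)\|f\|_{1+\nu}^2.$$

### 4.1 Scalar Bennett bound

**Theorem 4.1** (Scalar Bennett bound). *For large $N$, every kernel controlled by $\mathcal E_1$ satisfies Eq. (3), for the observables of Theorem 1.1(a) and $0\le t\le\sigma^2\exp(N^\tau/4)$.*

*Proof.* Write $p:=\alpha(\nu)$ and $\alpha:=\alpha(\lambda)$, so that $p<\alpha$. Fix $0\le\theta\le N^\tau/2$ and a centered $g$ with $|g|\le1$. Put
$$w:=e^{\theta g},\qquad\Phi(x):=\Big(\frac{(1-\eta)e^x}{1-\eta e^x}\Big)^p,\qquad\kappa:=\max\{1,(\mathbb E\Phi(\theta g))^{1/p}\}.$$
Then $\eta w\le\sqrt\eta<1$, and
$$(1-\eta)\|f\|_{1+\nu}^2\le\Big\|\frac{(1-\eta)w}{1-\eta w}\Big\|_p\,\mathbb E[f^2(1/w-\eta)]\le\kappa\,\mathbb E[f^2/w]-\eta\|f\|_2^2.$$
The first step is Hölder's inequality with $2/(1+\nu)=1+1/p$. The second uses the definition of $\kappa$, including $\kappa\ge1$. Thus $\mathcal E_1(f)\le\kappa\,\mathbb E[f^2/w]$.

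For $x\le N^\tau/2$ and large $N$,
$$\Phi''(x)=\frac{p^2+p\eta e^x}{(1-\eta e^x)^2}\,\Phi(x)\le p\alpha e^{px}.$$
Taylor's formula, $\mathbb Eg=0$, and $pg\le\alpha$ now give
$$\mathbb E\Phi(\theta g)\le1+p\alpha\theta^2\,\mathbb E[g^2]\int_0^1(1-s)e^{\alpha\theta s}\,\mathrm ds=1+\frac p\alpha h_0(\alpha\theta)\,\mathbb E[g^2].$$
Hence $\log\kappa\le h_0(\alpha\theta)\mathbb E[g^2]/\alpha$. By Lemma 2.2 and Markov's inequality, the tail is at most $\exp(-\theta t+\sigma^2h_0(\alpha\theta)/\alpha)$. The choice $\theta=\log(1+t/\sigma^2)/\alpha$ is admissible and yields Eq. (3). □

### 4.2 Hypercontractive estimate

**Lemma 4.2** (Hypercontractive estimate). *For large $N$, uniformly in $D$, we have $\|\mathcal Af\|_2^2\le\mathcal E_1(f)$. Consequently, $\mathcal E_1$ controls $P$.*

*Proof.* Put $q:=1+1/\nu>2$ and $K:=\lfloor N^{2\tau}\rfloor$. Fix $\rho<\nu_1<\nu_2<\nu$, and abbreviate $U:=U_{\nu_2}$.

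*Step 1: one variable.* Since $q-1<1/\nu_2$, there is $C=C(q,\nu_2)$ such that, in every real Hilbert space,
$$|a+y|^q\le|a|^q+q|a|^{q-2}\langle a,y\rangle+\frac q{2\nu_2}|a|^{q-2}|y|^2+C|y|^q.$$
For $|y|\le\epsilon|a|$ with $\epsilon$ small, this follows because the Hessian of $|z|^q$ has norm at most $q(q-1)|z|^{q-2}$. For $|y|>\epsilon|a|$, every term is $O(|y|^q)$, so a large $C$ suffices.

Let $u=a+Y$ be an even Hilbert-valued polynomial of one Gaussian vector, with $a=\mathbb Eu$. Then $Y$ has no chaos below degree two, so $\|UY\|_2^2\le\nu_2\|Y\|_2^2$. Also $\|UY\|_q\le\|Y\|_q$. Taking $y=UY$ gives
$$\mathbb E|Uu|^q\le|a|^q+\tfrac q2|a|^{q-2}\|Y\|_2^2+C\|Y\|_q^q\le\|u\|_2^q+C\|Y\|_q^q.\tag{8}$$

*Step 2: tensorization.* Let $\mathbb E_i$ average over $X_i$, and define
$$\Delta_J:=\prod_{i\in J}(I-\mathbb E_i),\qquad\|v\|_{q,J}:=\big\|(\mathbb E[|v|^2\mid X_J])^{1/2}\big\|_q.$$
Every Hilbert-valued polynomial $u$ that is even in each $X_i$ satisfies
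$$\|Uu\|_q^q\le\sum_{J\subseteq[N]}C^{|J|}\|\Delta_Ju\|_{q,J}^q.\tag{9}$$
We prove this by induction on the number of variables. Let $U'$ act on the first $N-1$ variables. Eq. (8) in the last variable gives
$$\mathbb E_N|Uu|^q\le(\mathbb E_N|U'u|^2)^{q/2}+C\,\mathbb E_N|U'\Delta_{\{N\}}u|^q.$$
Average over the other variables. For the first term, apply the induction hypothesis with values in the Hilbert space of square-integrable functions of $X_N$. This produces the terms with $N\notin J$. For the second term, apply it with $X_N$ fixed. This produces the terms with $N\in J$.

*Step 3: invariant polynomials.* Let $u$ be real, invariant, and of degree at most $2K$, and let $J\ne\emptyset$. Each Hermite monomial of $\Delta_Ju$ has degree $2j$ in $X_J$ for some $|J|\le j\le K$. For such $j$, we have $\gamma_j(|J|)\le(3K/N)^j$. By Lemma 3.4, the corresponding part of $\Delta_Ju$ has squared norm at most
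$$(2K)^{2j}(3K/N)^j\operatorname{Var}u=(12K^3/N)^j\operatorname{Var}u.$$
Set $\xi:=(q-1)\sqrt{12K^3/N}$, which tends to zero. Apply Lemma 2.3(2) in the variables $X_J$, with values in $L^2$ of the remaining variables, to obtain
$$\|\Delta_Ju\|_{q,J}\le\sum_{j\ge|J|}\xi^j\sqrt{\operatorname{Var}u}\le(2\xi)^{|J|}\sqrt{\operatorname{Var}u}.$$
Substituting into Eq. (9) and raising to the power $2/q$ gives
$$\|Uu\|_q^2\le\|u\|_2^2+\epsilon_N\operatorname{Var}u,\qquad\epsilon_N:=\big((1+C(2\xi)^q)^N-1\big)^{2/q}.$$
Since $8\tau=1-2/q$, we have $N\xi^q=O(N^{1/4-q/8})$, and so $\epsilon_N\to0$.

Now let $v$ be invariant of degree at most $2K$, and take $u:=U_{\nu_1/\nu_2}v$. Then $\mathbb Eu=\mathbb Ev$ and $\operatorname{Var}u\le(\nu_1/\nu_2)\operatorname{Var}v$. For large $N$, it follows that
$$\|U_{\nu_1}v\|_q\le\|v\|_2.\tag{10}$$

*Step 4: general functions.* Put $v:=U_{\nu_1}\sum_{k\le K}\bar f_{2k}$. Then
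$$\sum_{k\le K}\nu_1^k\|\bar f_{2k}\|_2^2=\|v\|_2^2=\langle f,U_{\nu_1}v\rangle\le\|f\|_{1+\nu}\|v\|_2,$$
where the last step uses Hölder's inequality and Eq. (10). So the left side is at most $\|f\|_{1+\nu}^2$. For large $N$, we have $\rho+2K/N\le\nu_1$ and $\nu_1^K\le\eta$, which give
$$\gamma_k(\rho N)\le\nu_1^{\min\{k,K\}}\le\eta+(1-\eta)\nu_1^k\mathbf 1_{k\le K}.$$
Eq. (7) and Lemma 3.3 complete the proof. □

### 4.3 Matrix obstruction

**Proposition 4.3** (Trace-MGF lower bound). *Fix $0<\theta<\log(1/\rho)$. For a stationary trajectory of $P$ of length $n$,*
$$\log\big(\mathbb E[\operatorname{tr}e^{\theta S_F}]/d\big)\ge n\delta\,(h_\rho(\theta)-o(1)).$$

*Proof.* By Lemma 3.2, we may use $P_0$. The distinct entries of $s_1,\dots,s_n$ form the columns of a standard Gaussian matrix $Z$, which has at most $nr=o(d)$ columns by Eq. (5). Column $i$ is present for a deterministic number $\ell_i$ of consecutive times. Put $L:=\operatorname{diag}(\ell_i)$ and $T:=\sum_tQ(s_t)$.

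If $Z_t$ consists of the columns present at time $t$, then $Q(s_t)\succeq Z_tZ_t^\top/\|Z\|^2$. Hence $T\succeq ZLZ^\top/\|Z\|^2$. The latter matrix has the same nonzero eigenvalues as $L^{1/2}Z^\top ZL^{1/2}/\|Z\|^2$. By Lemma 2.3(3), this dominates $(1-o(1))L$ with probability $1-o(1)$. Since $T\succeq0$ always, each fixed $0<\theta'<\theta$ satisfies
$$\mathbb E\operatorname{tr}[e^{\theta T}-I]\ge(1-o(1))\sum_i(e^{\theta'\ell_i}-1).$$

An entry of layer $j$ survives $k$ more steps exactly when $j+k\le n$ and its row index is at most $A_{j+k}$. For each fixed $k\ge0$, Eq. (4) therefore gives
$$\sum_i(\ell_i-k)_+=(n-k)\sum_{j\le n-k}A_{j+k}B_j=(1+o(1))\,nr\rho^k.$$
With $z:=e^{\theta'}-1$, summing a geometric series twice gives
$$e^{\theta'\ell}-1=\ell z+z^2\sum_{k\ge1}(\ell-k)_+e^{\theta'(k-1)}.$$
All terms are nonnegative, so Fatou's lemma yields
$$\liminf_{d\to\infty}\frac{\mathbb E\operatorname{tr}[e^{\theta T}-I]}{nr}\ge z+\frac{\rho z^2}{1-\rho e^{\theta'}}=\theta'+h_\rho(\theta').$$
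Let $\theta'\uparrow\theta$. Since $S_F=T-n\delta I$, we obtain
$$\log\big(\mathbb E[\operatorname{tr}e^{\theta S_F}]/d\big)\ge-\theta n\delta+\log\big(1+n\delta(\theta+h_\rho(\theta)-o(1))\big).$$
The claim follows because $n\delta\to0$. □

## 5 Hoeffding separation

Section 5.1 derives the improved scalar constant from a total variation estimate, and Section 5.2 proves that estimate. Set $\omega:=(1-\lambda^2)/1.78$ and
$$\operatorname{TV}(f):=\tfrac12\,\mathbb E\big|f^2/\|f\|_2^2-1\big|,\qquad\mathcal E_2(f):=\|f\|_2^2\,(1-\omega\operatorname{TV}(f)^2),$$
with $\mathcal E_2(0):=0$. If $\|f\|_2=1$, then $\operatorname{TV}(f)\le\frac12\|f-1\|_2\|f+1\|_2=\sqrt{\operatorname{Var}f}$. Thus $\mathcal E_2(f)\ge(\mathbb Ef)^2+(1-\omega)\operatorname{Var}f$ for every $f$.

### 5.1 Scalar Hoeffding bound

**Theorem 5.1** (Scalar Hoeffding bound). *Let $\lambda\ge0.99$. For every kernel controlled by $\mathcal E_2$, scalar observables satisfy Eq. (1) with $0.9\alpha(\lambda)$ in place of $\alpha(\lambda)$.*

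*Proof.* Let $g$ be centered with range in an interval of length $L$, let $\theta>0$, and let $\|f\|_2=1$. Then $\mathbb E[f^2g]\le L\operatorname{TV}(f)$, and
$$\mathcal E_2(f)\le e^{-\omega\operatorname{TV}(f)^2}\le e^{\theta^2L^2/(4\omega)}e^{-\theta L\operatorname{TV}(f)}\le e^{\theta^2L^2/(4\omega)}\,\mathbb E[f^2e^{-\theta g}].$$
The first step uses $1-x\le e^{-x}$, the second completes the square, and the third is Jensen's inequality for the measure $f^2\mu$.

Lemma 2.2 and optimization over $\theta$ bound the tail by $\exp(-\omega t^2/\sum_jL_j^2)$. Finally, $\omega\ge2/(0.9\alpha(\lambda))$ is equivalent to $(1+\lambda)^2\ge3.56/0.9$, which holds for $\lambda\ge0.99$. □

### 5.2 Total variation estimate

The slowest mode of the two-state chain takes two values. In our chain, the modes with the largest nonconstant multiplier in Eq. (7) are nearly Gaussian. This accounts for the gain.

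**Lemma 5.2** (Total variation estimate). *For large $N$, uniformly in $D$, we have $\|\mathcal Af\|_2^2\le\mathcal E_2(f)$. Consequently, $\mathcal E_2$ controls $P$.*

*Proof.* We may assume that $f$ is nonconstant and $\|f\|_2=1$. Write $f=a+bw$, where $\mathbb Ew=0$, $\|w\|_2=1$, $a=\cos2\phi$, $b=\sin2\phi$, and $0<\phi<\pi/2$. Write the projection of $w$ onto the invariant second chaos as $\sqrt{1-x^2}\,Y$, where $\|Y\|_2=1$ and $0\le x\le1$.

For large $N$, we have $\gamma_k(\rho N)\le\lambda^2$ for all $k\ge2$. Eq. (7) then gives
$$1-\|\mathcal Af\|_2^2\ge b^2(1-\lambda)(1+\lambda x^2)\ge\tfrac12(1-\lambda^2)b^2(1+x^2).$$
It therefore suffices to prove
$$\operatorname{TV}(f)^2/b^2\le0.89(1+x^2).\tag{11}$$

Define $u(z):=z\cos\phi-\sin\phi$ and $v(z):=z\sin\phi+\cos\phi$. The function $\psi:=(|u|-|v|)/\sqrt2$ is $1$-Lipschitz. Since $f^2-1=2b\,u(w)v(w)$ and $u(z)^2+v(z)^2=z^2+1$,
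$$\operatorname{TV}(f)/b=\mathbb E|u(w)v(w)|=1-\|\psi(w)\|_2^2.\tag{12}$$

Let $G$ be standard normal, with density $\varphi$. The product $uv$ has Gaussian mean zero and is negative exactly on $(-\cot\phi,\tan\phi)$. An antiderivative of $-uv\varphi$ is $(a+bz/2)\varphi(z)$. Hence
$$\mathbb E|u(G)v(G)|=2\cos^2\!\phi\;\varphi(\tan\phi)+2\sin^2\!\phi\;\varphi(\cot\phi)\le\sqrt{2/\pi}.$$
It follows that $\|\psi(G)\|_2\ge(1-\sqrt{2/\pi})^{1/2}>0.4495$.

Invariance under signs and permutations gives $Y=N^{-1/2}\sum_iY_0(X_i)$, where $Y_0$ is in the second chaos and has variance one. Lemma 2.3(2) gives $\|Y_0\|_4\le3$. By Lyapunov's central limit theorem and equality of second moments, the quadratic Wasserstein distance between $Y$ and $G$ tends to zero, uniformly in $D$ and $Y_0$. Thus $\|\psi(Y)\|_2\ge0.449$ for large $N$.

If $x^2\ge1/8$, then Eq. (11) holds because its left side is at most one. Otherwise, put $y:=\|w-Y\|_2$. Then $y^2=2-2\sqrt{1-x^2}<0.13$ and $x^2=y^2(1-y^2/4)$, so $0.89x^2\ge0.86y^2$. The Lipschitz bound gives $\|\psi(w)\|_2\ge s:=0.449-y>0$. By Eq. (12),
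$$\operatorname{TV}(f)^2/b^2\le(1-s^2)^2\le1-1.79s^2.$$
Cauchy–Schwarz gives
$$1.79s^2+0.86y^2\ge\frac{0.449^2}{1/1.79+1/0.86}>0.11.$$
Therefore $\operatorname{TV}(f)^2/b^2\le0.89+0.86y^2$, which proves Eq. (11). □

## 6 Finite graphs

Section 6.1 discretizes the chain without changing the scalar estimates. Section 6.2 proves the main theorems.

### 6.1 Discretization

Control is preserved by adjoints and convex combinations. So $\mathcal E_0,\mathcal E_1,\mathcal E_2$ all control the reversible kernel $\bar P:=(P+P^*)/2$, where $P^*$ is the time reversal of $P$.

**Lemma 6.1** (Discretization). *Fix a large $d$, a walk length $m$, and $P'\in\{P,\bar P\}$. There are graphs controlled by $\mathcal E_0,\mathcal E_1,\mathcal E_2$, with observables $F^{(k)}$ satisfying Eq. (6), whose sums converge in law as $k\to\infty$ to $S_F$ under $P'$. If $P'=\bar P$, the graphs are undirected.*

*Proof.* Divide every real coordinate into $2^k$ intervals of equal Gaussian measure. Let $\mathsf E_k$ be conditional expectation on the resulting cells, and put
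$$P^{(k)}:=\mathsf E_kP'\mathsf E_k,\qquad F^{(k)}:=\mathsf E_kF.$$
The kernel $P^{(k)}$ is a doubly stochastic matrix on the cells, and is symmetric when $P'=\bar P$. It inherits control, since its bilinear form is a restriction of that of $P'$. Eq. (6) is preserved by conditional expectation.

For a symmetric matrix $M$, let $e_k$ denote multiplication by $\exp(i\operatorname{tr}[MF^{(k)}])$. The characteristic function of the sum at $M$ is $\mathbb E_\mu[e_k(P^{(k)}e_k)^{m-1}1]$. By martingale convergence, $\mathsf E_k\to I$ strongly and $F^{(k)}\to F$ almost surely. All the factors are contractions and converge strongly, which proves convergence in law.

It remains to make the transition probabilities rational. Each $\mathcal E_i(f)$ is at least $(\mathbb Ef)^2+\epsilon\operatorname{Var}f$, where $\epsilon:=\min\{\lambda,\eta,1-\omega\}>0$. By Cauchy–Schwarz, the three functionals control every doubly stochastic matrix within operator distance $\epsilon$ of $\Pi$.

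The controlled matrices thus form a convex set with nonempty interior among doubly stochastic matrices, and likewise among symmetric ones. Rational matrices are dense in such a set. Choose one that changes the law of the trajectory by at most $1/k$ in total variation. Clearing denominators gives the graph. □

### 6.2 Proofs of the main theorems

Set $c:=\zeta\tau/2$. Then $c\le\zeta$, and $d^c\le N^\tau/4$ for large $d$. Every graph in Lemma 6.1 has contraction at most $\lambda$, and satisfies Theorem 1.1(a) by Theorem 4.1.

*Proof of Theorems 1.1 and 1.2.* Take $P'=P$ and $m=n$. Eqs. (5) and (6) give $\sigma_F^2\le n\delta\le d^{-c}$. Under $P$, Lemma 3.2 gives
$$\lambda_{\max}(S_F)=n-n\delta>n-1\ge\frac{\log d}{\log(1/\lambda_0)}$$
almost surely. The condition $\lambda_{\max}>n-1$ is open, so it holds with probability at least $1-1/d$ on the $k$th graph when $k$ is large.

The sums are bounded by $n$, so their log trace MGFs converge uniformly on $[0,\log(1/\lambda)]$. Increase $k$ until the error is at most $n\delta/d$. Theorem 1.2 now follows from Proposition 4.3, since $h_\rho(\theta)>h_{\lambda_0}(\theta)>0$ and $\sigma_F^2\le n\delta$. □

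*Proof of Theorem 1.3.* Use the preceding graphs with $\lambda_0:=\lambda^{1.001}$. Theorem 5.1 gives (a). For (b), put $x:=\frac12\log(1/\lambda)<0.006$. Since $\alpha(\lambda)=\coth x$ and $\tanh x\ge x-x^3/3$,
$$\frac2{\log(1/\lambda_0)}=\alpha(\lambda)\,\frac{\tanh x}{1.001x}>0.998\,\alpha(\lambda).$$
At $t=\log d/\log(1/\lambda_0)$, the proposed upper bound is therefore
$$d\exp\Big(-\frac{2t^2}{0.99\alpha(\lambda)n}\Big)\le d^{\,1-0.998/0.99+o(1)}\to0.$$
The actual probability tends to one by Theorem 1.1(b). □

*Proof of Theorem 1.4.* Take $\chi=2$, $P'=\bar P$, and $m:=n^22^n$. Eq. (5) gives $m\delta\le d^{-c}$. Generate each transition by tossing a fair coin to choose between $P$ and $P^*$, and split the walk into $n2^n$ blocks of $n$ states. With probability at least
$$1-(1-2^{1-n})^{n2^n}\ge1-e^{-2n},$$
some block uses $P$ for all its internal transitions.

Conditional on the coins, this block is a stationary trajectory of $P$, so Lemma 3.2 applies to it. The remaining projections are positive semidefinite. Hence
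$$\lambda_{\max}(S_F)\ge n-m\delta>n-1\ge\frac{\log d}{\log(2/\lambda_0)}.$$
Lemma 6.1 transfers the open condition $\lambda_{\max}>n-1$ to an undirected graph, with an arbitrarily small loss in probability. □
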